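# Stability of Strictly Quasi-Convex-Like Multiobjective Optimal Control Problems with Compact Control Sets: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Anh, Tai and Tam on the continuity of the efficient solution map of a parametric multiobjective optimal control problem. The data are Carathéodory maps, the dynamics are Lipschitz in the state, the controls form a closed, bounded, equimeasurable set in $\mathcal L^p$, and the objective is strictly natural quasi-convex-like. A scalar problem with a unique minimizer exhibits the efficient solution sets as images of one compact set under a jointly continuous map. Both semicontinuity properties follow at once, and the arcwise connectedness hypothesis of the original theorem is not needed. We make two conditions explicit: the integrals in the problem exist near feasible points, and the control set is compact if $p=\infty$. Examples show that the original statement is false without either of them.

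**Keywords** Multiobjective optimal control · Stability analysis · Efficient solution map · Chebyshev scalarization · Equimeasurability

**Mathematics Subject Classification** 49K40 · 90C29 · 90C31

## 1 Introduction

Control models in engineering, economics and medicine often involve several competing costs, and their coefficients are known only approximately. It is therefore useful to know when a small change of the coefficients causes only a small change of the set of efficient solutions.

For a single objective, semicontinuity of the solution map was studied in [11, 12]. For several objectives, subdifferential estimates were obtained in [17] and Hölder estimates in [4]. In [1], Anh, Tai and Tam treated nonlinear problems without differentiability. Their main result states that the efficient solution map is upper semicontinuous under hypotheses $(\mathcal H1)$–$(\mathcal H5)$, recalled below, and lower semicontinuous under a further arcwise connectedness hypothesis $(\mathcal H6)$ [1, Theorems 4.1 and 4.2]. The two halves have separate proofs. The second one uses connectedness of the feasible sets, a perturbation lemma for level sets, an existence theorem for efficient points and a sequence of auxiliary vector problems.

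Turning to abstract vector optimization, the classical theory [15, Chap. 4] also treats the two halves separately, by a closedness argument and by the domination property; see also [16]. Han and Zhang [9] obtained both properties for set optimization problems on Banach lattices under strict quasi cone-convexlikeness, a notion that involves no connectedness. Another line of work, going back to Peleg [14], studies the topology of a fixed efficient set through retractions. The closest work to ours is that of Chen and Han [7, proof of Theorem 3.1]. They showed that a Gerstewitz-type scalarization (cf. [8]) has a unique minimizer depending continuously on the reference point, and deduced contractibility of the solution set on a compact starshaped domain.

In this paper we let the parameter vary in that construction. The construction itself is not ours. Our observation is that, because the control set does not depend on the parameter, it yields a continuous map $\Phi$ with

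$$\operatorname{Eff}(\lambda)=\Phi(\mathcal U,\lambda),$$

where $\mathcal U$ is the compact set of controls. This one formula replaces both semicontinuity arguments. It needs no level set lemma, no weakly efficient solutions, no domination or existence theorem for vector problems, and no hypothesis $(\mathcal H6)$.

Our Theorem 4.1 assumes $(\mathcal H1)$–$(\mathcal H5)$ and two conditions that are not printed in [1] but are needed for the limit passages there. The integrals must exist near feasible points, and $\mathcal U$ must be compact when $p=\infty$. Examples 5.1 and 5.2 show that Theorems 4.1 and 4.2 of [1] both fail if either condition is omitted. The whole proof consists of Section 3, Lemma 4.1 and Theorem 4.1. We also correct a second criterion for lower semicontinuity [1, Theorem 4.3], which is false as printed (Proposition 4.1 and Example 5.3).

## 2 Preliminaries

For $a,b\in\mathbb R^m$, the relations $a\le b$ and $a<b$ are understood in every coordinate, and $\mathbf 1:=(1,\dots,1)$. Let $T:=[t_0,t_1]$ and $1\le p,q\le\infty$. Let $\Theta\subset\mathbb R^n$, $\Xi\subset\mathbb R^l$ and $\Omega\subset\mathbb R^r$ be nonempty closed sets, and let $x^0\in\operatorname{int}\Theta$. The parameter space is

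$$\Lambda:=\{\lambda\in\mathcal L^q(T,\mathbb R^r):\lambda(t)\in\Omega\text{ a.e.}\}.$$

Given maps $\varphi$ and $\psi$ from $T\times\mathbb R^n\times\mathbb R^l\times\mathbb R^r$ into $\mathbb R^m$ and $\mathbb R^n$, respectively, the state equation is

$$x(t)=x^0+\int_{t_0}^t\psi(s,x(s),u(s),\lambda(s))\,ds,\qquad t\in T.\tag{1}$$

A control $u\in\mathcal L^p(T,\mathbb R^l)$ is *admissible* if $u(t)\in\Xi$ a.e. and, for every $\lambda\in\Lambda$, Eq. (1) is solvable and its solutions stay in $\Theta$. We fix a nonempty set $\mathcal U$ of admissible controls that is closed in $\mathcal L^p$. We put $\mathcal W:=\mathcal C(T,\mathbb R^n)\times\mathcal U$, with the metric given by $\|x\|_\infty+\|u\|_p$, and

$$K(\lambda):=\{w=(x,u)\in\mathcal W:(1)\text{ holds}\},\qquad \mathcal I(w,\lambda):=\int_T\varphi(t,x(t),u(t),\lambda(t))\,dt.$$

A point $w\in K(\lambda)$ is *efficient* if $w'\in K(\lambda)$ and $\mathcal I(w',\lambda)\le\mathcal I(w,\lambda)$ imply $\mathcal I(w',\lambda)=\mathcal I(w,\lambda)$. The set of efficient points is $\operatorname{Eff}(\lambda)$.

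**Definition 2.1** A map $F:\Lambda\rightrightarrows\mathcal W$ is

(a) *upper semicontinuous* (usc) at $\lambda$ if every open set containing $F(\lambda)$ contains $F(\lambda')$ for all $\lambda'$ near $\lambda$;

(b) *lower semicontinuous* (lsc) at $\lambda$ if, whenever $\lambda_k\to\lambda$, every point of $F(\lambda)$ is a limit of points $w_k\in F(\lambda_k)$;

(c) *continuous* at $\lambda$ if both properties hold.

**Definition 2.2** (see [6]) The set $\mathcal U$ is *equimeasurable* if for every $\varepsilon>0$ there is $k\in\mathbb N$ with the following property. Each $u\in\mathcal U$ is, outside a set of measure less than $\varepsilon$, within $\varepsilon$ of a step function with at most $k$ jumps.

The following are the hypotheses of [1], except that [1] asks for uniform continuity in the first two.

$(\mathcal H1)$ $\varphi$ is measurable in $t$, and $\varphi(t,\cdot,\cdot,\cdot)$ is continuous on $\Theta\times\Xi\times\Omega$ for a.e. $t$.

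$(\mathcal H2)$ $\psi$ is measurable in $t$, and $\psi(t,y,\cdot,\cdot)$ is continuous on $\Xi\times\Omega$ for a.e. $t$ and all $y\in\Theta$.

$(\mathcal H3)$ There is a nonnegative $\ell\in\mathcal L^1(T,\mathbb R)$ such that, for a.e. $t$,

$$|\psi(t,y,v,\mu)-\psi(t,y',v,\mu)|\le\ell(t)|y-y'|\qquad\forall y,y'\in\Theta,\ v\in\Xi,\ \mu\in\Omega.$$

$(\mathcal H4)$ $\Xi$ is bounded and $\mathcal U$ is equimeasurable.

$(\mathcal H5)$ (*Strict natural quasi-convex-likeness.*) For every $\lambda\in\Lambda$ and distinct $w_1,w_2\in K(\lambda)$, there are $w_3\in K(\lambda)$ and $\tau\in[0,1]$ such that

$$\mathcal I(w_3,\lambda)<\tau\mathcal I(w_1,\lambda)+(1-\tau)\mathcal I(w_2,\lambda).$$

Hypothesis $(\mathcal H6)$ of [1], which we do not use, requires $\mathcal U$ and all the sets $\{w\in K(\lambda):\mathcal I(w,\lambda)\le a\}$ to be arcwise connected.

It remains to say where the integrals exist. Let $\mathcal Z$ be the set of all $z=(y,v,\mu)\in\mathcal L^\infty\times\mathcal L^p\times\mathcal L^q$ with values a.e. in $\Theta\times\Xi\times\Omega$, and put $\|z\|:=\|y\|_\infty+\|v\|_p+\|\mu\|_q$. A triple $(x,u,\lambda)$ is *feasible* if $(x,u)\in K(\lambda)$.

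$(\mathcal H0)$ The functions $\varphi(\cdot,z(\cdot))$ and $\psi(\cdot,z(\cdot))$ are integrable for all $z$ in some neighborhood in $\mathcal Z$ of each feasible triple.

**Remark 2.1** Hypothesis $(\mathcal H0)$ holds if $\varphi,\psi$ are continuous and $\Xi,\Omega$ are bounded, as in both applications of [1].

The estimates in [1, Sect. 3] take the uniform continuity in $(\mathcal H1)$ and $(\mathcal H2)$ to be uniform in $t$ and $y$ as well. With this reading, $(\mathcal H0)$ follows from $(\mathcal H3)$ and integrability at the feasible triples, provided that $p=q=\infty$ or $\Xi\times\Omega$ is convex. Indeed, a small change of $y$ changes $\varphi$ and $\psi$ by at most $1+\ell(t)$, and a small change of $(v,\mu)$ changes them by at most $1$. In the convex case, subdividing a segment shows that an arbitrary change $h$ of $(v,\mu)$ changes them by at most $C(1+|h|)$.

## 3 Compactness of the Control Set and Continuity of the State and Objective Maps

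The three facts in this section are classical in nature, and we prove them in full. The first is a version of Chang's theorem [6].

**Lemma 3.1** *If $(\mathcal H4)$ holds and $p<\infty$, then $\mathcal U$ is compact.*

*Proof* Let $B\supset\Xi$ be a closed ball of diameter $M$. Given $\varepsilon>0$, take $k$ from Definition 2.2. The set $\Gamma$ of $B$-valued step functions with at most $k$ jumps is compact in $\mathcal L^p$, since such a function depends continuously on its $k$ ordered break points and its $k+1$ values. For $u\in\mathcal U$, project the values of the approximating step function onto $B$, which does not increase their distance to $u(t)$. This gives $\gamma\in\Gamma$ with

$$\|u-\gamma\|_p^p\le(t_1-t_0)\varepsilon^p+M^p\varepsilon.$$

Hence the closed set $\mathcal U$ is totally bounded, and so it is compact. □

The second is a form of Krasnosel'skii's theorem on superposition operators (see [2, 10]), proved by a standard selection argument.

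**Lemma 3.2** *Assume $(\mathcal H0)$–$(\mathcal H3)$, and let $f$ be $\varphi$ or $\psi$. If $z_k\to z$ in $\mathcal Z$ and $z$ is feasible, then $f(\cdot,z_k(\cdot))\to f(\cdot,z(\cdot))$ in $\mathcal L^1$.*

*Proof* Let $\delta$ be the radius of a ball around $z$ given by $(\mathcal H0)$. It suffices to find, in every subsequence, a further subsequence along which the conclusion holds. So we may assume that $\sum_k\|z_k-z\|<\delta$. Then $z_k\to z$ a.e. By $(\mathcal H1)$–$(\mathcal H3)$, $f(t,\cdot)$ is continuous on $\Theta\times\Xi\times\Omega$ for a.e. $t$, and therefore

$$d_k(t):=|f(t,z_k(t))-f(t,z(t))|\to0\quad\text{a.e.}$$

A nonnegative null sequence has a largest term. Let $k(t)$ be the first index at which $d_k(t)$ is largest, and put $z^*(t):=z_{k(t)}(t)$. Then $z^*$ is measurable, takes values in $\Theta\times\Xi\times\Omega$, and satisfies $\|z^*-z\|\le\sum_k\|z_k-z\|<\delta$. By $(\mathcal H0)$, the function

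$$\max_kd_k=|f(\cdot,z^*(\cdot))-f(\cdot,z(\cdot))|$$

is integrable, and dominated convergence applies. □

**Lemma 3.3** *Assume $(\mathcal H0)$–$(\mathcal H3)$. For each $(u,\lambda)\in\mathcal U\times\Lambda$, Eq. (1) has exactly one solution $x_{u,\lambda}$. The maps*

$$w(u,\lambda):=(x_{u,\lambda},u),\qquad J(u,\lambda):=\mathcal I(w(u,\lambda),\lambda)$$

*are continuous on $\mathcal U\times\Lambda$.*

*Proof* Solutions exist and stay in $\Theta$ by admissibility. Let $(u_k,\lambda_k)\to(u,\lambda)$, and let $x_k$ and $x$ be any corresponding solutions. By Lemma 3.2,

$$\eta_k:=\int_T|\psi(t,x(t),u_k(t),\lambda_k(t))-\psi(t,x(t),u(t),\lambda(t))|\,dt\to0.$$

By $(\mathcal H3)$, we have $|x_k(t)-x(t)|\le\eta_k+\int_{t_0}^t\ell(s)|x_k(s)-x(s)|\,ds$. Gronwall's inequality [5, Lemma 18.1.i] now gives $\|x_k-x\|_\infty\le\eta_ke^{\|\ell\|_1}$. This proves uniqueness (take a constant sequence) and the continuity of $w$. Lemma 3.2, applied to $\varphi$ and $z_k=(x_k,u_k,\lambda_k)$, gives the continuity of $J$. □

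Thus $u\mapsto w(u,\lambda)$ is a homeomorphism of $\mathcal U$ onto $K(\lambda)$. We call $u$ *efficient at $\lambda$* if $w(u,\lambda)\in\operatorname{Eff}(\lambda)$.

## 4 Continuity of Efficient Solution Maps

For $v\in\mathcal U$, $a\in\mathbb R^m$ and $\lambda\in\Lambda$, consider the Chebyshev scalarization

$$g(v,a,\lambda):=\max_{1\le i\le m}\big(J_i(v,\lambda)-a_i\big).$$

The next lemma is a parametric form of the construction in [7]. Its continuity assertion is the single-valued case of Berge's maximum theorem [3].

**Lemma 4.1** *Assume that $\mathcal U$ is compact and that $(\mathcal H0)$–$(\mathcal H3)$ and $(\mathcal H5)$ hold. Then $g(\cdot,a,\lambda)$ has exactly one minimizer $S(a,\lambda)$ on $\mathcal U$. Moreover,*

(a) *$S(a,\lambda)$ is efficient at $\lambda$;*

(b) *$S(J(u,\lambda),\lambda)=u$ whenever $u$ is efficient at $\lambda$;*

(c) *$S$ is continuous on $\mathbb R^m\times\Lambda$.*

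*Proof* By Lemma 3.3, $g$ is continuous, so $g(\cdot,a,\lambda)$ attains its minimum $c$. The minimizers are exactly the controls $v$ with

$$J(v,\lambda)\le a+c\mathbf 1.\tag{2}$$

If two distinct controls satisfied (2), then $(\mathcal H5)$ would give a control $v$ with $J(v,\lambda)<a+c\mathbf 1$, that is, $g(v,a,\lambda)<c$. So there is only one minimizer, which we call $s$.

(a) If $J(v,\lambda)\le J(s,\lambda)$, then $v$ satisfies (2), and hence $v=s$.

(b) For $a=J(u,\lambda)$ we have $c\le g(u,a,\lambda)=0$, so $J(s,\lambda)\le J(u,\lambda)$. Since $u$ is efficient, equality holds. Thus $u$ satisfies (2), and $u=s$.

(c) Let $(a_k,\lambda_k)\to(a,\lambda)$ and $s_k:=S(a_k,\lambda_k)$. Passing to the limit in $g(s_k,a_k,\lambda_k)\le g(s,a_k,\lambda_k)$ shows that every cluster point of $\{s_k\}$ minimizes $g(\cdot,a,\lambda)$, and so equals $s$. Since $\mathcal U$ is compact, $s_k\to s$. □

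We can now prove the main result.

**Theorem 4.1** *Assume $(\mathcal H0)$–$(\mathcal H5)$. If $p=\infty$, assume also that $\mathcal U$ is compact. Then $\operatorname{Eff}$ has nonempty compact values and is both usc and lsc on $\Lambda$.*

*Proof* The set $\mathcal U$ is compact, by Lemma 3.1 or by assumption. By Lemmas 3.3 and 4.1, the map

$$\Phi(u,\lambda):=w\big(S(J(u,\lambda),\lambda),\lambda\big)$$

is continuous on $\mathcal U\times\Lambda$. Parts (a) and (b) of Lemma 4.1 give the two inclusions in

$$\operatorname{Eff}(\lambda)=\Phi(\mathcal U,\lambda).\tag{3}$$

In particular, $\operatorname{Eff}(\lambda)$ is nonempty and compact. Let $\lambda_k\to\lambda$.

⋄ *Eff is lsc.* Each point $\Phi(u,\lambda)$ of $\operatorname{Eff}(\lambda)$ is the limit of the points $\Phi(u,\lambda_k)\in\operatorname{Eff}(\lambda_k)$.

⋄ *Eff is usc.* Suppose that points $\Phi(u_k,\lambda_k)$ lie outside an open set $V\supset\operatorname{Eff}(\lambda)$. A cluster point $u$ of $\{u_k\}$ then satisfies $\Phi(u,\lambda)\notin V$, which contradicts (3). □

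**Remark 4.1** This section uses $(\mathcal H0)$–$(\mathcal H4)$ only through the compactness of $\mathcal U$ and the continuity of $w$ and $J$. These are among the assertions of [1, Sect. 3]. Hence, in any setting where those assertions are valid, the argument above proves Theorems 4.1 and 4.2 of [1], without $(\mathcal H6)$.

Since the reference point $a$ ranges over all of $\mathbb R^m$, we also get contractibility without the starshapedness required in [7].

**Corollary 4.1** *Under the assumptions of Theorem 4.1, each set $\operatorname{Eff}(\lambda)$ is contractible.*

*Proof* By Lemma 4.1, the map $(u,\tau)\mapsto S((1-\tau)J(u,\lambda),\lambda)$, $\tau\in[0,1]$, contracts the set of efficient controls within itself to $S(0,\lambda)$. □

We close the section with the criterion of [1] that avoids $(\mathcal H5)$. Fix $e\in\mathbb R^m$ with $e>0$. Call $w\in K(\lambda)$ *$\varepsilon$-efficient* if no $w'\in K(\lambda)$ satisfies $\mathcal I(w',\lambda)+\varepsilon e-\mathcal I(w,\lambda)\in-\mathbb R^m_+\setminus\{0\}$. Hypothesis $(\mathcal H7)$ of [1] asks, for each convergent sequence $\lambda_k\to\lambda$, for functions $h_k:\mathbb R_+\to\mathbb R_+$ with two properties:

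(i) for every nonnegative null sequence $\{\varepsilon_k\}$ and all large $k$, the $\varepsilon_k$-efficient points at $\lambda_k$ are at distance at most $h_k(\varepsilon_k)$ from $\operatorname{Eff}(\lambda_k)$;

(ii) $h_k(\varepsilon_k)\to0$ for *some* nonnegative null sequence $\{\varepsilon_k\}$.

Example 5.3 shows that this does not suffice. Replacing one quantifier repairs the statement.

**Proposition 4.1** *Assume $(\mathcal H0)$–$(\mathcal H4)$, with $\mathcal U$ compact if $p=\infty$. If $(\mathcal H7)$ holds with "every" in place of "some" in* (ii), *then $\operatorname{Eff}$ is lsc on $\Lambda$.*

*Proof* Let $u$ be efficient at $\lambda$, and let $\lambda_k\to\lambda$. By compactness, $\delta_k:=\max_{v\in\mathcal U}|J(v,\lambda_k)-J(v,\lambda)|\to0$. Choose $\varepsilon_k\to0$ with $\varepsilon_ke>2\delta_k\mathbf 1$. An inequality $J(v,\lambda_k)+\varepsilon_ke\le J(u,\lambda_k)$ would imply $J(v,\lambda)<J(u,\lambda)$, which is impossible. So the points $w(u,\lambda_k)$ are $\varepsilon_k$-efficient. They converge to $w(u,\lambda)$, and for large $k$ their distance to $\operatorname{Eff}(\lambda_k)$ is at most $h_k(\varepsilon_k)\to0$. □

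## 5 An Application and Counterexamples

### 5.1 Glucose Model

The model considered in [1, Sect. 5.1], after [13], has a scalar control with $|u|\le c$, a fixed initial state, and the dynamics

$$\dot x_1=-\lambda_1x_1-\lambda_2x_2-b_2(\lambda_4),\qquad \dot x_2=-\lambda_3x_2+b_1(\lambda_4)u.$$

Its two objectives are

$$\int_T\big[f_1(\lambda)(x_1-\beta_0)^2+g_1(\lambda)\big]dt,\qquad\int_T\big[f_2(\lambda)u^2+g_2(\lambda)\big]dt.$$

Here $\Omega\subset\mathbb R^4$ is a compact box, the functions $b_i,f_i,g_i$ are continuous, and $f_i>0$.

**Corollary 5.1** *Let $p<\infty$, let $\mathcal U$ be closed, convex and equimeasurable, and assume that $\mu_2b_1(\mu_4)\ne0$ for all $\mu\in\Omega$. Then $\operatorname{Eff}$ is continuous and has contractible values.*

*Proof* The trajectories are uniformly bounded, so $\Theta$ can be taken to be a large ball, and $(\mathcal H0)$–$(\mathcal H4)$ hold. The map $u\mapsto x_1$ is affine. It is injective, because the first equation determines $x_2$ from $x_1$ and the second then determines $u$. Hence both objectives are strictly convex in $u$, which gives $(\mathcal H5)$. Apply Theorem 4.1 and Corollary 4.1. □

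The nonvanishing condition is not imposed in [1]. We use it to verify $(\mathcal H5)$, since for $\lambda_2\equiv0$ the first objective does not depend on $u$.

### 5.2 Counterexamples

In all three examples $m=1$, $x^0=0$, and $q$ is arbitrary. The uniform continuity in $(\mathcal H1)$ and $(\mathcal H2)$ required in [1] holds, even uniformly in $t$ and $y$. We write $\chi_E$ for the indicator function of $E$.

**Example 5.1** (*$(\mathcal H0)$ cannot be omitted.*) Let $p<\infty$, $T=[-1,1]$, $\Theta=[-1,3]$, $\Omega=[0,2]$ and $\Xi=[0,2]\times[0,1]\times\{0,1\}$. Put $\psi=\mu$ and $\varphi=0$ for $t\le0$. For $t>0$, put

$$\psi=0,\qquad\varphi=(v_1-y)^2+(v_2+1-y)^2+v_1-\frac{v_3}{t}.$$

The uniform continuity of $\varphi$ is uniform in $t$, because $v_3$ is constant on subsets of $\Xi$ of diameter less than $1$. Let $\mathcal U$ consist of the controls

$$u_{\alpha,\beta}=\big(\alpha,\ \beta,\ \chi_{[\beta\exp(-\alpha),\,\beta]}\big),\qquad(\alpha,\beta)\in[0,2]\times[0,1].$$

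This set is equimeasurable and homeomorphic to the rectangle, and $\mathcal I$ is finite on all of $\mathcal W\times\Lambda$. For $t\ge0$ the state equals $\sigma:=\int_{-1}^0\lambda\,dt\in[0,2]$, so

$$J(u_{\alpha,\beta},\lambda)=(\alpha-\sigma)^2+(\beta+1-\sigma)^2+\alpha\chi_{\{0\}}(\beta).$$

The last term is convex on the rectangle, so $J$ is strictly convex in $(\alpha,\beta)$. Hence $(\mathcal H1)$–$(\mathcal H6)$ all hold.

For $\sigma=0$ the minimizer is $(0,0)$. For $0<\sigma\le1$ the infimum $(1-\sigma)^2$ is not attained. For $1<\sigma\le2$ the minimizer is $(\sigma,\sigma-1)$. Thus $\operatorname{Eff}$ is not lsc at $\lambda\equiv0$ and not usc at $\lambda\equiv1$.

**Example 5.2** (*Compactness cannot be omitted when $p=\infty$.*) Let $p=\infty$, $T=\Xi=\Omega=[0,1]$, $\Theta=[-1,2]^2$, and

$$\psi=(\mu,v),\qquad\varphi=tv-\mu y_2-vy_1.$$

Let $\mathcal U$ be the closed convex set of nonincreasing functions with values in $[0,1]$. Rounding the values to multiples of $1/k$ shows that it is equimeasurable. Put $\sigma:=\int_0^1\lambda\,dt$. Since $\lambda x_2+ux_1=(x_1x_2)'$, we have

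$$J(u,\lambda)=\int_0^1(t-\sigma)u(t)\,dt.$$

This functional is linear in $u$, which gives $(\mathcal H6)$. Its only minimizer is $\chi_{[0,\sigma]}$, and taking the corresponding pair as $w_3$, with $\tau=1/2$, gives $(\mathcal H5)$. So $(\mathcal H0)$–$(\mathcal H6)$ hold. But the minimizers for different values of $\sigma$ are at distance $1$ in $\mathcal L^\infty$, and hence $\operatorname{Eff}$ is neither usc nor lsc.

**Example 5.3** (*$(\mathcal H7)$ as printed does not imply lower semicontinuity.*) Let $T=\Xi=\Omega=[0,1]$, $\Theta=[-1,1]$, $\psi=0$, $\varphi=\mu v$ and $e=1$. Let $\mathcal U$ be the compact set of constant controls. Then $(\mathcal H0)$–$(\mathcal H4)$ hold, and $J(u,\lambda)=u\sigma$ with $\sigma:=\int_0^1\lambda\,dt$.

Every control is efficient if $\sigma=0$, whereas only $u=0$ is efficient if $\sigma>0$. So $\operatorname{Eff}$ is not lsc at $\lambda=0$.

Nevertheless $(\mathcal H7)$ holds everywhere. A control is $\varepsilon$-efficient exactly when $u\sigma\le\varepsilon$. Given $\{\lambda_k\}$ with integrals $\sigma_k$, put $h_k(\varepsilon):=\varepsilon/\sigma_k$ if $\sigma_k>0$, and $h_k:=0$ otherwise. Then (i) holds, and (ii) holds with $\varepsilon_k=\sigma_k/k$.

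## 6 Concluding Remarks

When the control set is compact and the state and objective maps are continuous, the continuity theorem of [1] reduces to the uniqueness of a Chebyshev minimizer. Hypothesis $(\mathcal H5)$ enters only in the line after (2). For that line it is enough that, for any two distinct feasible points, some feasible point has objective value strictly below their coordinatewise maximum. The argument does rely on the control set being independent of the parameter, so parameter-dependent control or state constraints would require additional assumptions.
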